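# Solving restricted line location problems in three dimensions: near-quadratic bounds for block norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study lines in $\mathbb{R}^3$ that must avoid $n$ forbidden translates of a fixed convex polytope $B$. The best known upper bound on the combinatorial complexity of this set of lines is nearly cubic. We show that, for translates in general position, the complexity is $O(n^2\alpha(n)^2\log^2 n)$ whenever the normal fan of $B$ is centrally symmetric. This covers the unit ball of every block norm and extends to homothets of bounded size ratio. For every other polytope, $n$ disjoint translates can have complexity $\Omega(n^3)$. In the symmetric case and in general position, the proof yields a near-quadratic candidate set and an $O(n^{2+\varepsilon})$ time algorithm for restricted median and center line problems with a fixed number of existing facilities.

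## 1 Introduction

In a restricted line location problem, a straight line has to be placed close to some existing facilities without entering certain forbidden regions. Schöbel [Sch99] solved such problems in the plane by passing to a dual space, and obtained finite candidate sets for polygonal regions under all norms. She named the extension to more dimensions as a next step. Unrestricted line location in three dimensions, motivated by the planning of mine shafts, was studied in [BJS02].

Here we consider a line in space that must keep a safety distance from each of $n$ sites. If the distance comes from a block norm, the forbidden regions are translates of a centrally symmetric polytope. A line has four degrees of freedom, so an optimal line may be held in place by four regions. The size of a candidate set is therefore governed by the number of ways in which a feasible line can touch the regions.

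In computational geometry this is the complexity of the space of *free lines*. For arbitrary polyhedra with $n$ edges it can be of order $n^4$ [Pel94]. For $n$ homothetic convex polytopes of constant size, de Berg, Everett and Guibas [BEG98] proved the bound $O(n^2\lambda_4(n))$, where $\lambda_4(n)$ is almost linear, and gave an example of complexity $\Omega(n^3)$. This is the closest earlier work. For Euclidean balls the bound $O(n^{3+\varepsilon})$ is proved in [AAKS05, Rub12], and [GL12] gives a cubic example with unequal radii. We know of no earlier subcubic bound for translates, even for axis-parallel unit cubes.

We determine the exponent for the translates of every fixed polytope, in general position. It is 2 if the normal fan of the polytope is centrally symmetric (Theorem 1), and 3 otherwise (Theorem 3 together with [BEG98]). The near-quadratic bound allows the regions to overlap arbitrarily and to differ in size by a bounded factor.

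As in the work on line transversals [KRS10], we fix one edge and study the lines through it. We also use hereditary segment trees [CEGS94], heavy paths [ST83] and envelopes of segments [HS86]. The new ingredient is Lemma 5. Under the symmetry assumption, it arranges parallel edges in a forest so that those touched together with a given further edge all lie on one path to a root.

Section 2 describes the problem and states the main theorem. Section 3 develops a dual interpretation for lines through an edge, and Section 4 uses it to prove the theorem. Section 5 gives the candidate set and the algorithm. Polytopes without the symmetry are treated in Section 6, and Section 7 contains extensions.

## 2 Problem description and basic concepts

### 2.1 Locating lines in space

Fix a convex polytope $B\subset\mathbb{R}^3$ with the origin in its interior, and a number $\rho\ge1$. Constants may depend on $B$ and $\rho$. The forbidden regions are

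$$R_i=O_i+r_iB,\qquad O_i\in\mathbb{R}^3,\quad 1\le r_i\le\rho,\quad i=1,\dots,n,$$

where $n\ge2$. A line is *feasible* if it meets no $int(R_i)$. It *touches* $R_i$ if it meets $R_i$ but not $int(R_i)$. Given existing facilities $A_1,\dots,A_M$ with weights $w_m>0$, the restricted median and center problems ask for a feasible line minimizing

$$f(l)=\sum_{m}w_m\,d(A_m,l)\qquad\text{or}\qquad g(l)=\max_m w_m\,d(A_m,l).$$

For a feasible line $l$, let $S(l)$ be the set of regions that it touches. Sets of this form are called *touching sets*. Two feasible lines are *equivalent* if they meet the same vertices, edges and facets of the regions. The connected components of the equivalence classes are the *cells*, and their number is the *complexity* of the feasible set.

We call $B$ *balanced* if its normal fan is invariant under $u\mapsto-u$. In a balanced polytope, if the face with outer normal $u$ is an edge, then the face with outer normal $-u$ is a parallel edge. Every centrally symmetric polytope is balanced, and a tetrahedron is not.

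In the following theorem $\alpha$ is the inverse Ackermann function. General position is defined in Section 2.2.

**Theorem 1** *Let $B$ be balanced.*

1. *If the regions are in general position, the feasible set has complexity $O(n^2\alpha(n)^2\log^2n)$.*
2. *In any position, the feasible set has $O(n^2\alpha(n)^2\log^2n)$ connected components.*

### 2.2 General position

All lengths $|\cdot|$ are Euclidean. Scale the space so that every edge of $B$ has length at least 1. By removing finitely many points, cut the edges of $B$ into open segments of length at most $1/(4\rho)$. The copies of these segments on the regions are called *pieces*. Copies of the same segment have the same *type*. Thus every piece has length at most $1/4$, there are $O(1)$ types, and each region has one piece of each type.

Take all planes through the origin that are spanned by two edge vectors of $B$. They cut $\mathbb{R}^3$ into $O(1)$ open convex cones, called *sectors*. A line touches a set of regions *regularly* if its direction lies in a sector, it touches each region in a point of a piece, and these points are distinct.

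The regions are in *general position* if the following hold.

- **(G1)** No line touches five regions.
- **(G2)** A line touching a set of at most four regions is a limit of lines touching that set regularly.
- **(G3)** No two parallel edges of different regions are collinear. No three parallel edges of three different regions are coplanar.

**Lemma 1** *For any radii, general position holds for all $(O_1,\dots,O_n)$ outside a nowhere dense set.*

Proof: This is clear for (G3). For $k\le5$ regions, let $V$ be the semialgebraic set of tuples $(l,O_1,\dots,O_k)$ in which $l$ touches all $k$ regions. For fixed $l$, the point $O_i$ ranges over the boundary of the prism $l-r_iB$. Hence $\dim V=4+2k$. For $k=5$ this is less than $3k$, which gives (G1).

The tuples with regular contact form a dense subset $V^0$ of $V$, since we may first perturb $l$ and then move each $O_i$ to a suitable nearby point of the new prism boundary. By Hardt's triviality theorem [BPR06], $\mathbb{R}^{3k}$ splits into finitely many semialgebraic sets over which the pair $(V,V^0)$ is a product. Over the interiors of these sets, $V^0$ is dense in every fibre. This gives (G2).

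QED

We use the following standard observation. In a semialgebraic set of bounded description, only $O(1)$ points are lexicographically least in some neighborhood. Indeed, these points form a semialgebraic set of bounded description that contains no arc.

**Lemma 2** *In general position, the complexity is at least the number of touching sets and at most a constant times this number.*

Proof: The first claim is immediate. Represent a line by $(|P|^2,P,\tau\tau^T)$, where $P$ is its point closest to the origin and $\tau$ is a unit direction. Every nonempty closed set of lines then has a lexicographically least element.

Let $F$ be a cell, let $l$ be the least line in its closure, and put $S=S(l)$. Triangulate the space of lines compatibly with the equivalence classes defined by $S$ alone. As $|S|\le4$, this needs $O(1)$ open simplices of bounded description [BPR06]. Let $\Delta$ be the simplex containing $l$.

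Lines near $l$ miss all regions outside $S$. So near $l$, the cell $F$ contains a simplex $\Delta'$ whose closure contains $\Delta$. It follows that $l$ is locally least in $\Delta$. For given $S$ there are $O(1)$ choices of $(l,\Delta')$, and they determine $F$.

QED

### 2.3 Upper envelopes

Consider $m$ distinct affine functions of one variable, no three of which agree at a point. Restrict each to a union of $O(1)$ intervals. By [HS86] (see also [SA95]), the real line splits into $O(m\alpha(m))$ intervals and points, on each of which the set of functions attaining the maximum is constant. This set has at most two elements. We call this the *envelope partition*. It can be computed in $O(m\alpha(m)\log m)$ time.

## 3 A dual interpretation for lines through an edge

In Sections 3 to 5 the polytope $B$ is balanced.

Fix a sector $K$. The projection of a region along $\tau\in K$ is a convex polygon, its *shadow*. Each side of the shadow is the image of one edge, which we call a *contour edge*. Since no direction in $K$ is parallel to a facet, the contour edges do not depend on $\tau$.

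Pieces on contour edges are *contour pieces*. For such a piece $a$, let $\nu_a(\tau)$ be the outer unit normal of the supporting plane that contains $a$ and is parallel to $\tau$. It is continuous in $\tau$ and is the same for all pieces of one type.

The next lemma is the only place where the symmetry is used.

**Lemma 3** *Let $l$ be a feasible line with direction $\tau\in K$, and let $a$ be a contour piece. Suppose that each of the vectors $v,v'$ is either zero, or is parallel to a contour edge and has positive inner product with $\nu_a(\tau)$. If $0<|v|+|v'|<1$, then $l+v+v'$ does not meet $a$.*

Proof: Suppose they meet in $X$. Let $\pi$ be the projection along $\tau$, let $R$ be the region of $a$, and put $t=|v|+|v'|$.

If $v\ne0$, let $e=v/|v|$. As $B$ is balanced, $\pi(R)$ has two opposite sides parallel to $\pi(e)$, both at least as long as $\pi(e)$. By convexity, every chord of $\pi(R)$ in this direction is at least as long as $\pi(e)$.

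The point $\pi(X)$ is relatively interior to a side that is not parallel to $\pi(e)$. So the chord starting at $\pi(X)$ runs through the interior of $\pi(R)$, in direction $-\pi(e)$. Since $t<1$, the point $\pi(X-te)$ is interior to $\pi(R)$.

The same holds for $v'$ if it is nonzero. By convexity, $\pi(l)=\pi(X-v-v')$ is interior to $\pi(R)$, contradicting feasibility.

QED

Now fix a contour piece $c$, parametrized by arc length as $C(s)$, $s\in J$. Here $J$ is an open interval of length at most $1/4$. A contour piece of another region is *reachable* if it is met by an open ray that starts on $c$ and has direction in $K$.

Fix a type. Choose affine coordinates $(x,u,z)$ such that

- the $u$-axis is parallel to the pieces of this type,
- $c$ lies in the plane $z=0$, and
- $z$ increases along every direction of $K$.

If the type is not parallel to $c$, let the plane $z=0$ be parallel to both. Otherwise let it be parallel to $c$ and to any edge of a different direction. In both cases the last condition can be met by the definition of a sector.

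The normal $\nu(\tau)$ of the type is never orthogonal to the $x$-axis for $\tau\in K$. We orient this axis so that their inner product is positive throughout $K$.

Along the $u$-axis, a reachable piece $b$ of this type projects to a point $(x_b,z_b)$ with $z_b>0$. As in the planar duality of [Sch99], we replace this point by a line, namely the graph of the affine function

$$T_b(s)=\frac{x_b-x(C(s))}{z_b}.$$

**Lemma 4** *For the reachable pieces of one type the following hold.*

1. *The functions $T_b$ are distinct, and no three agree at a point.*
2. *Let $l$ be a feasible line through $C(s)$ with direction in $K$ that meets $b$. If $b'$ meets $l+v$, where $v$ is zero or parallel to a contour edge and $|v|<1$, then $T_{b'}(s)\le T_b(s)$.*

Proof:

ad 1. If three functions agree at a point, their pieces are coplanar. If $T_b=T_{b'}$ and the type is not parallel to $c$, then $b,b'$ are collinear. If $T_b=T_{b'}$ and the type is parallel to $c$, then $c,b,b'$ are coplanar. Each case contradicts (G3).

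ad 2. The affine function $x-x(C(s))-T_b(s)z$ vanishes on $l$, and its linear part is a positive multiple of $\langle\nu(\tau),\cdot\rangle$. On $b'$ it has the value $z_{b'}(T_{b'}(s)-T_b(s))$. If this were positive, then $\langle\nu(\tau),v\rangle>0$, contradicting Lemma 3.

QED

## 4 Counting the touching sets

### 4.1 Lines touching three regions

Keep $K$ and $c$ fixed. A *witness* for a pair $(a,b)$ of reachable pieces is a feasible line that touches three regions regularly, at points $C\in c$, $X\in a$ and $P\in b$, such that

$$X-C\in K,\qquad P-C\in K,\qquad \tfrac12\le\frac{|X-C|}{|P-C|}\le2 .$$

Suppose a feasible line touches three regions regularly. Of the two outer contact points, let $C$ be the one farther from the middle point, breaking ties arbitrarily. With the appropriate sector, the line is then a witness for the other two pieces. It therefore suffices to count the pairs that have a witness.

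Consider the open halfplanes bounded by the line through $c$ that contain a ray from $c$ with direction in $K$. Ordered by angle, they form an interval $Y$. The *angle* of a witness is that of the halfplane containing $X$ and $P$. The halfplanes meeting a reachable piece $a$ form a subinterval $Y_a$ of $Y$. It is a single point if $a$ is parallel to $c$.

**Lemma 5** *Let $I\subseteq Y$ be a nonempty interval. Let $\mathcal A$ be a set of reachable pieces of one type, not parallel to $c$, with $I\subseteq Y_a$ for all $a\in\mathcal A$. Let $\mathcal B$ be a set of reachable pieces of one type. Then*

$$O\big(|\mathcal A|+|\mathcal B|\,\alpha(n)\log n\big)$$

*pairs in $\mathcal A\times\mathcal B$ have a witness with angle in $I$.*

Proof: Assume $\mathcal A\neq\emptyset$. In this proof all witnesses have their angle in $I$. We call $a$ a *partner* of $b$ if $(a,b)$ has a witness.

Use the coordinates of Section 3 for the type of $\mathcal A$, with unit vectors on the $x$-axis and the $u$-axis. Reversing the parameter if necessary, we may assume $C(s)=(s,0,0)$, so that $T_a(s)=(x_a-s)/z_a$. We measure angles by $u/z$. Then each $a\in\mathcal A$ contains all points $(x_a,yz_a,z_a)$ with $y\in I$. In particular $z_a|I|\le1/4$. Put

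$$Z=2\max_{a\in\mathcal A}z_a,\qquad W=\{(x,u,z):0<z\le Z,\ u/z\in I\},\qquad b^0=b\cap W .$$

The set $W$ is convex, and $Z|I|\le1/2$. Every witness for $(a,b)$ meets $b$ in $b^0$.

Let $l$ be a witness for $(a,b)$ through $C(s)$, and let $a'\in\mathcal A$. Moving the point of $l$ at height $z_{a'}$ by $z_{a'}(T_{a'}(s)-T_a(s))$ along the $x$-axis gives a point of $a'$. The $x$-axis is parallel to $c$, so Lemma 4 gives

$$z_{a'}\big(T_{a'}(s)-T_a(s)\big)\notin(0,1).\tag{1}$$

*Step 1: the partners of $b$ lie on one upper envelope.* Let $Q_b$ be the projection to the $(x,z)$-plane of

$$\{(1-\lambda)C+\lambda P:\ C\in c,\ P\in b^0,\ 0<\lambda\le2\},$$

and let $\mathcal A_b=\{a\in\mathcal A:(x_a,z_a)\in Q_b\}$. This set contains all partners of $b$. We claim that if $l$ is a witness for $(a,b)$ through $C(s)$, then

$$T_{a'}(s)\le T_a(s)\qquad\text{for all }a'\in\mathcal A_b.\tag{2}$$

Let $h=x-s-T_a(s)z$, with linear part $h_0$. The function $h$ vanishes on $l$ and is constant on $a'$. If (2) fails for $a'$, then $h(a')\ge1$ by (1).

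Choose $X_2=(1-\lambda)C_2+\lambda P_2$ as in the definition of $Q_b$, projecting to $(x_{a'},z_{a'})$. It has the same angle as $P_2$, so $X_2\in a'$. Let $C_1,P_1$ be the points of $l$ on $c$ and $b$, and put

$$v=(1-\lambda)(C_2-C_1),\qquad v'=\lambda(P_2-P_1).$$

Then $X_2\in l+v+v'$, with $|v|\le1/4$ and $|v'|\le1/2$. Since $h_0(v)=\pm|v|$ and $h_0(v+v')\ge1$, we have $h_0(v')>0$. If $h_0(v)\ge0$, this contradicts Lemma 3.

Suppose $h_0(v)<0$. The point $X'=X_2-v$ lies on $l+v'$, has the same height and angle as $X_2$, and satisfies $h(X')>h(a')$. Join it to the point of $l$ at height $z_{a'}$. Along this segment the height is $z_{a'}$, the angle stays in $I$, and $h$ passes through the value $h(a')$. So the segment meets $a'$. The intersection lies on $l+\theta v'$ for some $0<\theta<1$, which again contradicts Lemma 3. This proves (2).

*Step 2: a forest on $\mathcal A$.* For $a\in\mathcal A$, consider the pieces $p\in\mathcal A$ with $z_p<z_a$ for which $T_p$ and $T_a$ agree somewhere in $J$. The *parent* of $a$ is the one for which this point is rightmost, and we denote the point by $\sigma(a)$. The parent is unique by Lemma 4. If there is no such piece, $a$ is a root and we put $\sigma(a)=\inf J$. This forest does not depend on $b$.

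If $p$ is the parent of $a$, then

$$z_p\big(T_p(s)-T_a(s)\big)=(\sigma(a)-s)(1-z_p/z_a)<1\qquad\text{for all }s\in J.\tag{3}$$

By (1) and (3), every witness for $(a,b)$ through $C(s)$ has $s\ge\sigma(a)$.

Moreover $\sigma(p)<\sigma(a)$. This is clear if $p$ is a root. Otherwise let $q$ be the parent of $p$, and suppose $\sigma(p)\ge\sigma(a)$. Then $T_q-T_a$ is nonnegative at $\sigma(a)$ and nonpositive at $\sigma(p)$, so it vanishes in $[\sigma(a),\sigma(p)]$. This contradicts the choice and uniqueness of $p$.

*Step 3: the partners of $b$ lie on one path.* If $\mathcal A_b\neq\emptyset$, let $t(b)$ be the member of $\mathcal A_b$ whose function is largest just to the left of $\sup J$. The *path of $b$* is the path from $t(b)$ to its root.

Let $(a,b)$ have a witness through $C(s)$, with $a\ne t(b)$. We claim that $a$ lies on the path of $b$, and that its child $a^+$ on this path satisfies

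$$\sigma(a)\le s\le\sigma(a^+).\tag{4}$$

Say that $a'\in\mathcal A$ *overtakes* if $T_{a'}(s)\le T_a(s)$ and $T_{a'}>T_a$ at some point of $J$ to the right of $s$. By (2), $t(b)$ overtakes.

Suppose $a'$ overtakes. Comparing slopes gives $z_{a'}>z_a$, and the two functions agree at some $s^*\in J$ with $s^*\ge s$. Hence $a'$ has a parent $p$, and $\sigma(a')\ge s^*\ge s$.

If $p\ne a$, then $\sigma(a')>s^*$ by Lemma 4, so $T_p=T_{a'}>T_a$ at $\sigma(a')$. On the other hand, (3) gives

$$z_p\big(T_p(s)-T_a(s)\big)\le z_p\big(T_p(s)-T_{a'}(s)\big)<1,$$

and then (1) gives $T_p(s)\le T_a(s)$. So $p$ overtakes as well.

Since a root cannot overtake, the path from $t(b)$ must reach $a$. The vertex just before $a$ overtakes, which gives (4).

*Step 4: counting along heavy paths.* Join each non-leaf vertex to one child with a largest subtree. This partitions the forest into *heavy paths*, and every path to a root meets $O(\log n)$ of them [ST83].

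Let $H=(a_0,\dots,a_k)$ be a heavy path, where $a_{j+1}$ is a child of $a_j$. Let $\mathcal B_H$ be the set of $b\in\mathcal B$ whose path meets $H$. Such a path meets $H$ in an initial part $a_0,\dots,a_j$. We count the pair $(a_j,b)$ separately, which gives $|\mathcal B_H|$ pairs. By (4), every other pair $(a_i,b)$ has its witness parameter in

$$J_i=[\sigma(a_i),\sigma(a_{i+1})].$$

By Step 2, the intervals $J_0,\dots,J_{k-1}$ are consecutive. Define $w=T_{a_i}$ on $J_i$. This function is continuous, and it is convex because the slopes $-1/z_{a_i}$ increase. Let $\Pi_s$ be the plane $x=s+w(s)z$, and let

$$D_b=\{s\in J_0\cup\dots\cup J_{k-1}:\ \Pi_s\cap b^0\ne\emptyset\}.$$

Membership in $D_b$ depends only on the signs of $s+w(s)z-x$ at the two endpoints of $b^0$. Both expressions are convex in $s$, as $z\ge0$ at the endpoints. Thus $D_b$ is a union of $O(1)$ intervals.

Let $l$ be a witness for $(a_i,b)$ with parameter $s\in J_i$. Then $l\subset\Pi_s$ and $s\in D_b$. Let $b'\in\mathcal B_H$ with $s\in D_{b'}$. A point of $\Pi_s\cap b'\cap W$ differs from the point of $l$ at the same height by a vector parallel to the $u$-axis, of length at most $Z|I|\le1/2$. Lemma 4, applied to the type of $\mathcal B$, gives $T_{b'}(s)\le T_b(s)$.

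So $b$ attains the maximum at $s$ among the functions $T_{b'}$, $b'\in\mathcal B_H$, restricted to the sets $D_{b'}$. Overlay their envelope partition with the intervals $J_i$. Each part accounts for $O(1)$ pairs, so $H$ contributes $O(|H|+|\mathcal B_H|\alpha(n))$ pairs. The lemma follows from

$$\sum_H|H|=|\mathcal A|,\qquad \sum_H|\mathcal B_H|=O(|\mathcal B|\log n).$$

QED

**Lemma 6** *There are $O(n^2\alpha(n)\log^2n)$ triples of pieces in which a feasible line touches three regions regularly.*

Proof: Fix $K$ and $c$. The endpoints of the intervals $Y_a$ cut $Y$ into $O(n)$ points and open intervals. Build a balanced binary tree with these as leaves. Each node $v$ represents an interval $I_v$.

Call $a$ *long* at $v$ if $I_v$ is contained in $Y_a$ but the interval of the parent node, if there is one, is not. Call $a$ *present* at $v$ if it is long at $v$ or at a descendant of $v$. Each piece is present at $O(1)$ nodes on each level, hence at $O(\log n)$ nodes.

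Let a pair have a witness with angle $y$. Each of its pieces is long at a node on the path from the root to the leaf containing $y$. At the higher of these two nodes, one piece is long and the other is present.

We can choose the long piece not parallel to $c$. Indeed, a piece parallel to $c$ is long only at a leaf, and by (G3) the two pieces are not both parallel to $c$.

For each node and each pair of types, apply Lemma 5 with the long pieces as $\mathcal A$ and the present pieces as $\mathcal B$. The total is $O(n\alpha(n)\log^2n)$. There are $O(n)$ choices of $(K,c)$.

QED

### 4.2 Lines touching four regions

**Lemma 7** *Let $\mathcal T$ be a list containing all triples of Lemma 6. There are $O(|\mathcal T|\alpha(n))$ quadruples of pieces in which a feasible line touches four regions regularly.*

Proof: Let such a line $l$ meet the pieces $c,a,b,c'$ in this order, with direction in $K$. Fix $c,c'$ and $K$. Let $\mathcal N$ be the set of reachable pieces that form a triple of $\mathcal T$ with $c$ and $c'$. Then $a,b\in\mathcal N$.

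For $p\in\mathcal N$, let $D_p$ be the set of $s\in J$ such that $p$ contains a point

$$(1-\lambda)C(s)+\lambda C',\qquad C'\in c',\quad0<\lambda<1.$$

Taking convex combinations of two such points shows that $D_p$ is an interval.

Suppose $l$ passes through $C(s)$. Then $s\in D_a\cap D_b$. Every piece $p$ with $s\in D_p$ meets $l+v$ for some $v$ that is zero or parallel to $c'$, with $|v|\le1/4$. By Lemma 4, each of $a$ and $b$ attains the maximum at $s$ among the restricted functions of its own type.

Overlay the envelope partitions of all types. There are $O(|\mathcal N|\alpha(n))$ parts, each allowing $O(1)$ pairs $(a,b)$. The sizes $|\mathcal N|$, summed over $c,c'$ and $K$, add up to $O(|\mathcal T|)$.

QED

Proof of Theorem 1:

ad 1. There are $O(n^2)$ touching sets of size at most two, and none of size five or more. Suppose $S(l)$ has size three or four. By (G2), some line close to $l$ touches $S(l)$ regularly. It still misses all other regions, so it is feasible. By Lemmas 6 and 7 there are $O(n^2\alpha(n)^2\log^2n)$ such sets. Now apply Lemma 2.

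ad 2. Let $\mathcal F$ be the feasible set. Let $\mathcal F_\eta$ be the feasible set of the smaller regions $R_i^\eta=O_i+(1-\eta)r_iB$. The closed sets $\mathcal F_\eta$ decrease to $\mathcal F$ as $\eta\to0$, and they agree with $\mathcal F$ outside a fixed compact set of lines.

The finitely many components of $\mathcal F$ have disjoint open neighborhoods. By compactness, these cover $\mathcal F_\eta$ for small $\eta$. By Lemma 1, we can translate the regions $R_i^{\eta/2}$ slightly to get regions $R_i'$ in general position with $R_i^\eta\subset R_i'\subset R_i$. Their feasible set lies between $\mathcal F$ and $\mathcal F_\eta$, so it has at least as many components as $\mathcal F$. Part 1 applies to it after rescaling.

QED

## 5 A candidate set for the restricted problems

For any objective function, an optimal feasible line $l$ is locally optimal for the subproblem in which only the regions of $S(l)$ are forbidden. So a list of the touching sets serves all objectives at once.

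We use the real RAM model, in which algebraic problems of constant size take constant time.

**Theorem 2** *Let $B$ be balanced and let the regions be in general position.*

1. *In $n^2\log^{O(1)}n$ time one can list $O(n^2\alpha(n)^2\log^2n)$ sets of at most four regions that include all touching sets.*
2. *Let $M$ be fixed, and let $d$ be derived from a fixed norm with a semialgebraic unit ball. Then the restricted median and center problems have candidate sets of $O(n^2\alpha(n)^2\log^2n)$ lines. They can be solved in $O(n^{2+\varepsilon})$ time for every $\varepsilon>0$.*

Proof:

ad 1. The trees, paths and envelopes of Section 4 are defined without knowing the witnesses. We construct them and output all pairs counted in Step 4 of Lemma 5 and in Lemma 7. Three operations in Lemma 5 need an explanation. Each takes polylogarithmic time after $|\mathcal A|\log^{O(1)}n$ preprocessing, using range trees [AE99] or binary search.

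- *Finding a parent.* The possible parents of $a$ are the pieces $p$ with $T_p(\inf J)>T_a(\inf J)$ and $T_p(\sup J)<T_a(\sup J)$. Store the convex hull of the projected points at each node of a range tree for these two values. The parent is found by tangent queries from $(x_a,z_a)$.
- *Finding $t(b)$.* Split $Q_b$ according to the cases $\lambda\in(0,1)$, $\lambda=1$, $\lambda\in(1,2)$, $\lambda=2$, and according to whether $P$ is an endpoint of $b^0$. This gives $O(1)$ relatively open convex polygons, possibly degenerate. Their sides lie on lines that pass through an endpoint of $c$, are parallel to $c$, or are parallel to the projection of $b$. These are at most four pencils, common to all of $\mathcal B$. With one coordinate for each pencil, $Q_b$ is a union of $O(1)$ boxes. So $t(b)$ is found by orthogonal range maximum queries.
- *Finding $D_b$.* Use binary search on the two convex functions that define it.

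ad 2. Both objectives are continuous and semialgebraic of bounded description, and they have compact sublevel sets. Order the lines first by objective value and then by the coordinates of Lemma 2. The least feasible line $l^*$ is locally least among the lines feasible for $S(l^*)$. For every listed set, compute its $O(1)$ locally least feasible lines. These are the candidates.

It remains to test each candidate against all regions. A line through $P$ with direction $\tau$ meets $int(R_i)$ if and only if

$$\langle e\times\tau,P\rangle<\max_{V\in ext(R_i)}\langle e\times\tau,V\rangle$$

for all edge vectors $e$ of $B$, of both signs, with $e\times\tau\ne0$. This is because the vectors $e\times\tau$ include the outer normals of all sides of the shadow.

For each $e$, the maximum is attained at corresponding vertices of all regions. So each inequality says that the projection along $e$ of a specified vertex of $R_i$ lies in a query halfplane. A multilevel cutting tree decides whether some region satisfies a constant number of such planar conditions, in polylogarithmic time after $O(n^{2+\varepsilon})$ preprocessing [AE99, BHO+94]. We build one for each of the $O(1)$ choices of edge vectors and vertices, and return the best feasible candidate.

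QED

## 6 Arbitrary polytopes

We now show that neither the symmetry nor the bounded size ratio can be dropped from the first part of Theorem 1. The construction follows the pattern of the cubic examples in [BEG98, GL12], where a quadratic family of lines is repeated in many almost identical positions.

**Theorem 3** *Let $B$ be any three-dimensional convex polytope. In each case below, the regions can be chosen pairwise disjoint and in general position.*

1. *There are $n$ translates of $B$ whose feasible set has complexity $\Omega(n^2)$.*
2. *If $B$ is not balanced, there are $n$ translates of $B$ whose feasible set has complexity $\Omega(n^3)$.*
3. *If the size ratio is not bounded, there are $n$ homothets of $B$ whose feasible set has complexity $\Omega(n^3)$.*

Proof:

ad 1. Take $n$ points with no three collinear, and dilate this set until no line meets three of the translates placed at the points. Every pair of regions is then a touching set, also after a small perturbation.

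ad 2. Let $N$ be the set of unit vectors whose face in $B$ is not a vertex. It is a finite union of closed arcs and determines the normal fan. Hence $N\setminus(-N)$ is nonempty. Being open in $N$, it contains a vector that is not a facet normal. Take this vector as the upward direction. Then the top face of $B$ is an edge and the bottom face is a vertex.

Use coordinates $(x,y,z)$ with $z$ pointing upward, in which the top edge is parallel to the $x$-axis and has length 2. It suffices to treat $n=3k$. Fix $D>2\,\mathrm{diam}(B)$.

In the plane $z=0$, choose $2k$ points $P_i$ with $|x|<1/2$ and no three collinear. Let their $y$-coordinates differ pairwise by at least $D$. Let $k$ of them have $y<0$, and let the other $k$ have $y>(k+1)D$. Choose discs around them so small that

- no line meets three discs, and
- every line meeting a disc of each group has $|x|<3/4$ for $0\le y\le(k+1)D$.

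Place a translate $U_i$ with its bottom vertex slightly below $P_i$. The plane $z=0$ then cuts through the interior of $U_i$, in a polygon inside the open disc around $P_i$. For $j=1,\dots,k$ and small $\eta>0$, place a translate $L_j$ with top edge

$$\{(x,\,jD,\,-\eta j^2):|x|\le1\}.$$

All these regions are disjoint, by the choice of $D$.

Let $\Pi_j$ be the plane through the top edges of $L_j$ and $L_{j+1}$. For small $\eta$, its normal is relatively interior to the normal cone of the top edge. So $\Pi_j$ supports these two regions, and by strict concavity it misses all other $L_{j'}$. It also cuts through the interior of every $U_i$, in a polygon whose vertical projection lies in the open disc around $P_i$.

Choose $U_i$ and $U_{i'}$ from different groups. A common tangent of their sections in $\Pi_j$ is feasible and touches exactly $U_i,U_{i'},L_j,L_{j+1}$. This gives $k^2(k-1)$ touching sets. Small translations keep the top edges parallel and preserve all conditions used, so we can reach general position.

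ad 3. Choose an upward direction whose top face is an edge. Repeat the construction, taking as $U_i$ a very small homothet with $P_i$ in its interior.

QED

## 7 Extensions

In both extensions below, $B$ is balanced, the size ratio is bounded, and the regions are in general position.

- *Regions that must be met.* As in the last section of [Sch99], suppose some regions are forbidden and the others must be met by the line. Make this label part of the type, and replace $\nu_a$ by $-\nu_a$ on the regions that must be met. A feasible line projects into the shadow of each such region, so Lemma 3 holds for their pieces automatically. The counting in Section 4 is unchanged, and there are again $O(n^2\alpha(n)^2\log^2n)$ touching sets.

- *A limited number of violations.* Suppose the line may enter up to $k$ forbidden regions, where $1\le k\le n$. We use the sampling argument of [CS89] and keep each region independently with probability $1/(k+1)$. A set of four regions touched by such a line becomes a touching set of the sample with probability $\Omega(k^{-4})$. By Theorem 1, there are therefore $O(k^2n^2\alpha(n)^2\log^2n)$ such sets.

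It remains open whether the factor $\alpha(n)^2\log^2n$ in Theorem 1 can be removed, and what the exponent is for lines avoiding translates of a block norm ball in dimension four and higher.
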